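# Uniform Convergence of the Deep Ritz Method Without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that quasi-minimizers of the Deep Ritz Method converge in the energy norm, uniformly and at an algebraic rate, across non-compact families of right-hand sides. The result covers scalar autonomous energies of $p$-Laplace type with $1<p<d$, bounded Lipschitz domains, and the unit ball of the critical space $L^{(p^*)'}$. It uses ReLU networks with unrestricted weights and a boundary penalty in the critical trace norm. For the $p$-Laplacian on a cube with $2\le p<d$, strong enough penalization and accurate enough minimization, the worst-case $W^{1,p}$ error has the exact order $(n^2m)^{-1/(d(p-1))}$ for all sufficiently large widths $n$ and depths $m$. On the same ball, uniform convergence in $W^{1,p}$ fails for every linear Galerkin method, for shape-regular conforming adaptive finite elements, for networks with bounded weights, and for the usual $L^p$ boundary penalty.

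## 1 Introduction

The Deep Ritz Method of E and Yu (2018) approximates the solution of a variational problem by minimizing its energy over a class of neural networks. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $u^f$ be the minimizer in $W^{1,p}_0(\Omega)$ of
$$F^f(u)=\int_\Omega L(\nabla u)-fu\,dx. \tag{1}$$
The model case is $L(\xi)=|\xi|^p/p$. Given a space $B$ of boundary values and $\lambda>0$, the method minimizes
$$F^f_\lambda(v)=F^f(v)+\lambda\|v\|_B^p \tag{2}$$
over the set $A_{n,m}$ of ReLU networks with $m$ hidden layers of width $n$.

Dondl, Müller and Zeinhofer (2021) proved that one architecture serves a whole family of right-hand sides. For the $p$-Laplacian they obtain convergence in $L^p$, uniformly on bounded subsets of $L^{p'}$. Their proof rests on a compact embedding and gives no rate. It also applies to finite elements, so it does not reveal what is gained by using networks.

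In this work we give up compactness. For $1<p<d$, the largest Lebesgue space of right-hand sides for which (1) is defined on $W^{1,p}(\Omega)$ is $L^q(\Omega)$ with $q=(p^*)'$. The solutions belonging to its unit ball can concentrate at arbitrary points and on arbitrarily small scales. For Lagrangians of $p$-Laplace type we prove the following.

- If $B$ is the critical trace space $L^{p(d-1)/(d-p)}(\partial\Omega)$, the method converges in $W^{1,p}$, uniformly on this ball and at an algebraic rate (Theorem 7). This extends to the Lorentz spaces $L^{q,s}$ with $q\le s<p'$ and fails for $s=p'$ (Theorem 8).
- For the $p$-Laplacian on a cube with $2\le p<d$, the upper and lower bounds agree up to constants, simultaneously in width and depth (Corollary 15).
- Linear spaces, shape-regular conforming adaptive finite elements and networks with bounded weights do not converge uniformly in $W^{1,p}$ on this ball. Neither does the Deep Ritz Method with $B=L^p(\partial\Omega)$, whatever the penalization strength (Theorem 9).

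Error estimates for the boundary penalty method were given by Müller and Zeinhofer (2022) for linear problems. Kaltenbach and Zeinhofer (2022) treat the $p$-Dirichlet energy and derive rates from regularity of the solution. Choi, Ko and Kwon (2026) analyze residual minimization for the $p$-Laplace equation. We know of no uniform guarantee for the Deep Ritz Method on a non-compact family.

The optimal approximation rates of Lu et al. (2021) and Siegel (2023) for deep ReLU networks concern compactly embedded classes. There, bit extraction makes $n^2m^2$ the relevant measure of size. In our sharp critical estimates it is replaced by the number of parameters, $n^2m$.

For linear problems, nonlinear approximation at a critical embedding is classical; see DeVore (1998) and Cohen et al. (1999). For the $p$-Laplacian, higher differentiability was studied by Savaré (1998), Mingione (2007), Avelin, Kuusi and Mingione (2018) and Cianchi and Maz'ya (2018). Besov regularity for adaptive approximation was studied by Dahlke et al. (2016) and Balci, Diening and Weimar (2020). At the critical exponent no loss of smoothness is affordable. Our main analytic step, Proposition 12, is a loss-free bound on the number of dyadic cubes on which the gradient oscillates. Its proof builds on Mingione's comparison technique.

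We do not address the optimization of (2) or quadrature. We also do not claim that the exponent of $\lambda$ in our estimates, or the rate for $L^q$ data on general Lipschitz domains, is optimal.

Section 2 collects the tools and Section 3 states the main results. They are proved in Sections 4 to 6. Section 7 treats the $p$-Laplacian and a phase field model, and the appendix contains the network construction.

## 2 Notation and preliminaries

Throughout, $d\ge2$, $1<p<d$, and $\Omega\subseteq(0,1)^d$ is a Lipschitz domain. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $\Omega$, $L$ and the fixed exponents. They never depend on the right-hand side, the architecture, $\lambda$ or the optimization accuracy.

### 2.1 Sobolev and Lorentz spaces

A prime denotes the conjugate exponent, and
$$p^*=\frac{dp}{d-p},\qquad p^\sharp=\frac{(d-1)p}{d-p},\qquad \frac1q=\frac1{p'}+\frac1d .$$
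The Lorentz space $L^{t,s}$ carries the quasi-norm
$$\|f\|_{t,s}^s=t\int_0^\infty y^{s-1}|\{|f|>y\}|^{s/t}\,dy,$$
so $L^{t,t}=L^t$. The embedding $W^{1,p}(\Omega)\subset L^{p^*,p}(\Omega)$ of Peetre (1966) shows that $L^{q,s}(\Omega)$ embeds into $W^{1,p}(\Omega)^*$ for $s\le p'$.

The trace operator maps $W^{1,p}(\Omega)$ onto $W^{1-1/p,p}(\partial\Omega)\subset L^{p^\sharp}(\partial\Omega)$. Friedrichs' inequality reads $\|v\|_{W^{1,p}}\lesssim\|\nabla v\|_p+\|v\|_{L^p(\partial\Omega)}$.

We write $\langle g\rangle_{t,U}=(|U|^{-1}\int_U|g|^t)^{1/t}$. A family of numbers is bounded in $\ell^{\tau,\infty}$ if, for every $y>0$, at most $Cy^{-\tau}$ of them exceed $y$ in modulus.

### 2.2 Lagrangians of $p$-Laplace type

We assume that $L\in C^1(\mathbb R^d)\cap C^2(\mathbb R^d\setminus\{0\})$, that $L(0)=0$ and $DL(0)=0$, and that
$$c|\xi|^{p-2}I\le D^2L(\xi)\le C|\xi|^{p-2}I\qquad(\xi\neq0).$$
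Put $V(\xi)=|\xi|^{(p-2)/2}\xi$. Integrating the Hessian bounds along segments gives the standard relations (compare Diening and Ettwein, 2008)
$$\begin{aligned}(DL(\xi)-DL(\eta))\cdot(\xi-\eta)&\asymp L(\xi)-L(\eta)-DL(\eta)\cdot(\xi-\eta)\\&\asymp(|\xi|+|\eta|)^{p-2}|\xi-\eta|^2\asymp|V(\xi)-V(\eta)|^2 .\end{aligned}\tag{3}$$
They imply
$$|\xi-\eta|\lesssim\begin{cases}|V(\xi)-V(\eta)|^{2/p},&p\ge2,\\ |V(\xi)-V(\eta)|^{2/p}+|V(\xi)-V(\eta)|\,|\xi|^{(2-p)/2},&p<2.\end{cases}\tag{4}$$
The natural measure of the error is
$$\mathcal E(v,u)=\|V(\nabla v)-V(\nabla u)\|_{L^2(\Omega)}^2.$$
By (4) and Hölder's inequality, $\|\nabla v-\nabla u\|_p^{\max\{2,p\}}\lesssim\mathcal E(v,u)$ on bounded subsets of $W^{1,p}(\Omega)$.

We use the following interior estimate; see Mingione (2007, Lemma 3.2).

**Proposition 1.** *Let $h\in W^{1,p}(B_{4R})$ solve $\operatorname{div}DL(\nabla h)=0$ in a ball $B_{4R}$. Then $H=V(\nabla h)\in W^{1,2}_{\rm loc}(B_{4R})$, and for the concentric balls and all $z\in\mathbb R^d$,*
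$$R\,\langle\nabla H\rangle_{2,B_R}\lesssim\langle H-z\rangle_{2,B_{2R}}\lesssim\langle H-z\rangle_{1,B_{4R}} .$$

### 2.3 Neural networks

The set $A_{n,m}$ consists of the functions $\mathbb R^d\to\mathbb R$ realized by fully connected ReLU networks with $m$ hidden layers of width $n$ and arbitrary real parameters. The number of parameters is at most $Cn^2m$.

The Kuhn triangulation of level $j\ge0$ is cut out by the hyperplanes $x_i\in2^{-j}\mathbb Z$ and $x_i-x_k\in2^{-j}\mathbb Z$, $i\neq k$. These triangulations are nested. The *hat function* $\phi_{j,z}$ is the piecewise linear nodal basis function of level $j$ at $z\in2^{-j}\mathbb Z^d$. It is supported in $z+[-2^{-j},2^{-j}]^d$.

The next result is proved in the appendix. It places no restriction on the levels.

**Theorem 2 (Sums of hat functions).** *There are $n_0,m_0,c>0$, depending only on $d$, with the following property. If $n\ge n_0$ and $m\ge m_0$, every linear combination of at most $cn^2m$ hat functions supported in $[0,1]^d$ is the limit of a sequence in $A_{n,m}$, uniformly on $[0,1]^d$ and in $W^{1,p}((0,1)^d)$.*

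### 2.4 Dyadic cubes

Let $\mathcal Q$ be the family of dyadic cubes $Q=z+[0,\ell)^d\subset[-1,2)^d$ with $\ell=2^{-j}$ and $j\ge j_0$. We associate $Q$ with $\phi_{j,z}$. Its center is $x_Q$, and $B_Q=B(x_Q,60\sqrt d\,\ell)$.

We fix $j_0\ge2$ so large that, in every $B_Q$ meeting $\partial\Omega$, the domain is the region below a Lipschitz graph with a uniform constant. We call $Q$ a *boundary cube* if $\operatorname{dist}(x_Q,\partial\Omega)\le5\sqrt d\,\ell$. In that case $|B_Q\setminus\Omega|\gtrsim|B_Q|$. Finally, $M_tg=(M|g|^t)^{1/t}$, where $M$ is the uncentered maximal operator.

**Lemma 3.** *Let $1\le t_0<t\le s<\infty$ and $\|g\|_{t,s}\lesssim1$. Then the numbers $|Q|^{1/t}\langle g\rangle_{t_0,B_Q}$ are bounded in $\ell^{s,\infty}(\mathcal Q)$.*

*Proof.* Let $N_j$ be the number of cubes of level $j$ for which this quantity exceeds $y$. These cubes are disjoint and lie in $\{M_{t_0}g>y2^{jd/t}\}$. Since $N_j$ is an integer and $s\ge t$,
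$$\sum_jN_j\le\sum_j\big(2^{jd}|\{M_{t_0}g>y2^{jd/t}\}|\big)^{s/t}\lesssim y^{-s}\|M_{t_0}g\|_{t,s}^s .$$
The operator $M_{t_0}$ is bounded on $L^{t,s}$. ∎

**Lemma 4.** *Let $1<t<t_1\le\infty$ and let $\Lambda\subset\mathcal Q$ be finite. If $G_Q\geq0$ vanishes outside $B_Q$ and $\langle G_Q\rangle_{t_1,B_Q}\le|Q|^{-1/t}$, then $\|\sum_\Lambda G_Q\|_t\lesssim(\#\Lambda)^{1/t}$.*

*Proof.* At each point, $S=\sum_\Lambda|Q|^{-1/t}1_Q$ is comparable to its largest term, so $\|S\|_t^t\lesssim\#\Lambda$. This observation is due to Temlyakov (1998). For $g\geq0$, Hölder's inequality on each $B_Q$ gives
$$\int g\sum_\Lambda G_Q\lesssim\int S\,M_{t_1'}g\lesssim\|S\|_t\|g\|_{t'},$$
because $t_1'<t'$. ∎

## 3 Uniform Convergence Results for the Deep Ritz Method

**Setting 5.** Let $\Omega$, $p$ and $L$ be as in Section 2 and choose $B=L^{p^\sharp}(\partial\Omega)$ in (2). For $q\le s\le p'$ let $\mathcal F_s$ be the unit ball of $L^{q,s}(\Omega)$, and put
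$$\alpha_*=\min\{2,p'\}\Big(\frac1s-\frac1{p'}\Big),\qquad\beta=\frac1{p'}\min\Big\{\alpha_*,\frac1{d-1}\Big\}.$$
An exponent $\alpha\in(0,\alpha_*]$ is *admissible* if one of the following holds.

- **(Z)** $\alpha<1/(d-1)$.
- **(R)** $\Omega=(0,1)^d$, $L(\xi)=|\xi|^p/p$, and either $\alpha<2/d$ or $p=2$.

A network $v\in A_{n,m}$ is a *$\delta$-quasi-minimizer* if $F^f_\lambda(v)\le\inf_{A_{n,m}}F^f_\lambda+\delta$.

**Remark 6.** Admissible exponents exist exactly when $s<p'$. For Lebesgue data, that is $s=q$, we have $\alpha_*=\min\{2,p'\}/d\ge1/(d-1)$. Hence every positive $\alpha<1/(d-1)$ is admissible on every Lipschitz domain. For the $p$-Laplacian on the cube with $p\ge2$ and $s<p'$, the exponent $\alpha_*$ itself is admissible.

**Theorem 7 (Uniform convergence).** *Assume Setting 5 with $s<p'$ and let $\alpha$ be admissible. Let $n\ge n_0$, $m\ge m_0$, $\lambda\ge1$ and $0<\delta\le1$. Then, for every $f\in\mathcal F_s$ and every $\delta$-quasi-minimizer $v$,*
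$$\|v-u^f\|_{W^{1,p}(\Omega)}^{\max\{2,p\}}+\mathcal E(v,u^f)\lesssim(n^2m)^{-\alpha}+\lambda^{-\beta}+\delta .$$

The lower bounds hold for all networks, however they are obtained.

**Theorem 8 (Lower bounds).** *Assume Setting 5 and let $n\ge2$, $m\ge1$.*

1. *For $q\le s\le p'$ there is $f\in\mathcal F_s$ such that every $v\in A_{n,m}$ satisfies*
$$\min\big\{\mathcal E(v,u^f),\ \|\nabla v-\nabla u^f\|_p^p\big\}\gtrsim(n^2m)^{1-p'/s}.$$
*In particular, convergence in $W^{1,p}$ is not uniform on $\mathcal F_{p'}$.*
2. *If $p\le2$, there is $f$ with $\|f\|_\infty\le1$ such that $\mathcal E(v,u^f)\gtrsim(n^2m^2\log(nm))^{-2/d}$ for every $v\in A_{n,m}$.*

Call a set $S\subset W^{1,p}(\Omega)$ *non-concentrating* if the functions $|\nabla v|^p$ are equi-integrable on every bounded subset of $S$. Finite-dimensional subspaces have this property, and so do the networks in $A_{n,m}$ whose parameters obey a given bound.

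On a polyhedral domain, another example is the union of the finite element spaces of a given degree over all conforming triangulations with at most $N$ simplices and a given shape-regularity constant. Indeed, adjacent simplices have comparable size. All diameters are therefore bounded below in terms of $N$, and an inverse estimate applies.

**Theorem 9 (Failure of other methods).** *Assume Setting 5.*

1. *There is $c>0$ such that $\sup_{f\in\mathcal F_q}\operatorname{dist}_{W^{1,p}}(u^f,S)\ge c$ for every non-concentrating set $S$.*
2. *Replace $B$ by $L^t(\partial\Omega)$ with $1\le t<p^\sharp$. There is $c>0$ with the following property. For all sufficiently large $n,m$ and all $\lambda>0$ there is $f\in\mathcal F_q$ for which every $c$-quasi-minimizer $v$ satisfies $\|v-u^f\|_{W^{1,p}}\ge c$.*

## 4 Sparsity of the Solutions

Fix $s<p'$, an admissible $\alpha$ and $f\in\mathcal F_s$, and write $u=u^f$. Then $\|u\|_{W^{1,p}}\lesssim1$ and $-\operatorname{div}DL(\nabla u)=f$ in $\Omega$.

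In case (Z) we extend $u$ and $f$ by zero. In case (R) we extend both by repeated odd reflection across the faces of the cube. The equation then holds in all of $\mathbb R^d$, because the antisymmetrization of a test function vanishes on the faces.

Fix $r<p$ so close to $p$ that $r>\max\{1,p/2,p-1\}$, that $r^*\ge p$, and that
$$\frac1{q_0}:=\frac{p-1}r+\frac1d<1 .$$
Then $1<q_0<q$ and $\gamma:=2r/p\in(1,2)$. For $Q\in\mathcal Q$ define
$$o_Q=\min_{\xi\in\mathbb R^d}\langle V(\nabla u)-V(\xi)\rangle_{\gamma,B_Q},\qquad b_Q=|Q|^{1/2}o_Q,$$
and let $\xi_Q$ be a minimizer. The choice $\gamma<2$ is essential. With $\gamma=2$, one concentration would make $b_Q$ large on an arbitrarily long chain of nested cubes.

We also put
$$a_Q=|Q|^{1/q}\langle f\rangle_{q_0,B_Q},\qquad e_Q=|Q|^{1/p}\langle\nabla u\rangle_{r,B_Q},\qquad g_Q=\begin{cases}a_Q^{p'/2},&p\ge2,\\a_Q^{p'/2}+a_Qe_Q^{(2-p)/2},&p<2.\end{cases}$$
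Apply Lemma 3 to the restrictions of $f$ and $\nabla u$ to a fixed large ball. It shows that $a$ is bounded in $\ell^{s,\infty}$ and $e$ in $\ell^{p,\infty}$. We have
$$\frac{1+\alpha_*}2=\frac{p'}{2s}\quad(p\ge2),\qquad\frac{1+\alpha_*}2=\frac1s+\frac{2-p}{2p}\le\frac{p'}{2s}\quad(p<2).$$
Hölder's inequality for weak sequence spaces therefore shows that
$$g\text{ is bounded in }\ell^{\tau,\infty}(\mathcal Q),\qquad\tau:=\frac2{1+\alpha}<2. \tag{5}$$
In case (Z), $\nabla u$ vanishes on a fixed fraction of $B_Q$ for every boundary cube. Hence $|V(\xi_Q)|\lesssim o_Q$, and so
$$e_Q^{p/2}\lesssim b_Q\qquad\text{for boundary cubes in case (Z).} \tag{6}$$

The first lemma uses the test functions of Boccardo and Gallouët (1992).

**Lemma 10 (Comparison).** *Let $B'\subset B_Q$ be a ball. Put $U=B'\cap\Omega$ in case (Z) and $U=B'$ in case (R). Let $h$ minimize $\int_UL(\nabla h)$ over $u+W^{1,p}_0(U)$, and set $h=u$ outside $U$. Then*
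$$|Q|^{1/2}\langle V(\nabla u)-V(\nabla h)\rangle_{\gamma,B_Q}\lesssim g_Q .$$

*Proof.* Passing to $\ell^{-1}u(\ell\,\cdot)$ and $\ell f(\ell\,\cdot)$ multiplies both sides by $|Q|^{-1/2}$, so we may assume $\ell=1$. Put
$$w=u-h,\qquad Z=|V(\nabla u)-V(\nabla h)|^2,\qquad\kappa=r^*(p-r)/r.$$
Then $(1-\kappa)q_0'=r^*$, so $0<\kappa<1$. Test the difference of the equations for $u$ and $h$ with $(|w|+\epsilon)^{-\kappa}w$ and let $\epsilon\to0$. By (3),
$$\int_{\{w\ne0\}}Z|w|^{-\kappa}\lesssim\int|f||w|^{1-\kappa}\lesssim a_Q\|w\|_{r^*}^{1-\kappa}.$$
Moreover, $Z=0$ almost everywhere on $\{w=0\}$, and $p/r=1+\kappa/r^*$. The inequalities of Hölder and Sobolev give
$$Y:=\|Z\|_{r/p}\le\|w\|_{r^*}^\kappa\int_{\{w\neq0\}}Z|w|^{-\kappa}\lesssim a_Q\|\nabla w\|_r .$$
By (4), $\|\nabla w\|_r\lesssim Y^{1/p}$ if $p\ge2$, and $\|\nabla w\|_r\lesssim Y^{1/p}+Y^{1/2}e_Q^{(2-p)/2}$ if $p<2$. Since $Y$ is finite, $Y^{1/2}\lesssim g_Q$. ∎

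Put $\tau_0=2(d-1)/d$ in case (Z) and $\tau_0=2d/(d+2)$ in case (R). In both cases $\tau_0\ge2d/(d+2)\ge1$.

**Lemma 11 (Decay).** *Let $\tau_0<\tau_1<2$. There are $\theta=2^{-k}$ and $C$, independent of $f$ and $Q$, such that the dyadic subcubes $Q'$ of $Q$ of side $\theta\ell$ satisfy*
$$b_{Q'}\le\kappa_{Q'}b_Q+Cg_Q$$
*for some numbers $\kappa_{Q'}\ge0$ with $\sum_{Q'}\kappa_{Q'}^{\tau_1}\le2^{-\tau_1}$.*

*Proof.* Implied constants in this proof are independent of $\theta$. Let $R=\sqrt d\,\ell$ and $N=b_Q+g_Q$, and take $\theta\le1/120$, so that $B_{Q'}\subset B(x_Q,R)$. For a comparison function $h$ from Lemma 10 put
$$H=V(\nabla h),\qquad\eta_{Q'}=\min_z\|H-z\|_{L^2(B_{Q'})}.$$
Lemma 10 gives $b_{Q'}\lesssim\eta_{Q'}+C_\theta g_Q$. It suffices to choose $h$ so that, for some $\epsilon>0$,
$$\sum_{Q'}\eta_{Q'}^{\tau_1}\lesssim\theta^\epsilon N^{\tau_1}. \tag{7}$$
We can then take $\kappa_{Q'}=C\eta_{Q'}/N$, or zero if $N=0$, and fix a small $\theta$.

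*Interior cubes.* Suppose we are in case (R), or $Q$ is not a boundary cube. Take $B'=B(x_Q,4R)$. Then $h$ solves the homogeneous equation in $B'$. Proposition 1 and Lemma 10 yield $\ell\|\nabla H\|_{L^2(B(x_Q,R))}\lesssim N$.

Poincaré's inequality and bounded overlap give $\sum\eta_{Q'}^2\lesssim\theta^2N^2$. There are $\theta^{-d}$ subcubes, so Hölder's inequality gives (7) with $\epsilon=\tau_1-d(1-\tau_1/2)>0$.

*Boundary cubes in case (Z).* Choose $x_0\in\partial\Omega$ with $|x_0-x_Q|\le5R$ and write $B_i=B(x_0,6iR)$. Then $B(x_Q,R)\subset B_1$ and $B_8\subset B_Q$. Take $B'=B_8$.

The function $h$ vanishes outside $\Omega$. Caccioppoli's inequality, the Sobolev–Poincaré inequality with $r^*\geq p$, (6) and Lemma 10 give
$$\int_{B_6}|\nabla h|^p\lesssim\ell^{-p}\int_{B_8}|h|^p\lesssim|Q|\langle\nabla h\rangle_{r,B_8}^p\lesssim N^2. \tag{8}$$

We next use the translation argument of Savaré (1998). There is a unit vector $e$ such that $x+te\notin\overline\Omega$ whenever $x\in B_4$, $0<t\le R$ and $\operatorname{dist}(x,\mathbb R^d\setminus\Omega)<ct$. Let $0\le\zeta\le1$ be supported in $B_4$, with $\zeta=1$ on $B_3$ and $|\nabla\zeta|\lesssim1/\ell$. Then
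$$h_t=(1-\zeta)h+\zeta h(\cdot+te)$$
is a competitor for $h$. Its gradient is a convex combination of $\nabla h$ and $\nabla h(\cdot+te)$, plus a term of $L^p$ norm at most $C(t/\ell)\|\nabla h\|_{L^p(B_6)}$. By the equation for $h$, (3), convexity and (8),
$$\int|V(\nabla h_t)-H|^2\lesssim\int L(\nabla h_t)-L(\nabla h)\le\int\big(\zeta(\cdot-te)-\zeta\big)L(\nabla h)+C\frac t\ell N^2\lesssim\frac t\ell N^2 .$$
The function $h_t$ vanishes in $B_3$ within distance $ct$ of $\partial\Omega$. Together with (8), this shows
$$\int_{B_3\cap\{\operatorname{dist}(\cdot,\partial\Omega)<\sigma\ell\}}|H|^2\lesssim\sigma N^2\qquad\text{for all }\sigma>0. \tag{9}$$

Sort the subcubes into groups indexed by $\sigma\in\{\theta,2\theta,4\theta,\dots\}$. Assign to $Q'$ the smallest $\sigma$ with $\operatorname{dist}(x_{Q'},\partial\Omega)\le240R\sigma$. Group $\sigma$ has at most $C\sigma\theta^{-d}$ members, and we claim
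$$\sum_{\text{group }\sigma}\eta_{Q'}^2\lesssim\theta^2\sigma^{-1}N^2 .$$
For $\sigma=\theta$ this follows from (9). For $\sigma>\theta$, cover the union of the balls $B_{Q'}$ by balls of radius $R\sigma$ with $R\sigma$-separated centers in this union. Their fourfold enlargements have bounded overlap, avoid $\partial\Omega$ and lie in $B_3$. By Proposition 1 and (9), the integral of $|\nabla H|^2$ over the union is at most $C(\sigma\ell)^{-2}\sigma N^2$. Poincaré's inequality proves the claim.

Finally, Hölder's inequality and $\tau_1>1$ give
$$\sum_{Q'}\eta_{Q'}^{\tau_1}\lesssim N^{\tau_1}\sum_\sigma(\sigma\theta^{-d})^{1-\tau_1/2}(\theta^2/\sigma)^{\tau_1/2}\lesssim\theta^{1-d(1-\tau_1/2)}N^{\tau_1}.$$
The exponent is positive because $\tau_1>2(d-1)/d$. ∎

**Proposition 12 (Sparsity).** *The family $(b_Q)$ is bounded in $\ell^{\tau,\infty}(\mathcal Q)$, uniformly in $f\in\mathcal F_s$.*

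*Proof.* Admissibility gives $\tau>\tau_0$, except in case (R) with $p=2$, $s=q$ and $\alpha=2/d$. In that case $\tau=q$, and the Calderón–Zygmund estimate bounds $D^2u$ in $L^q_{\rm loc}$. The Sobolev–Poincaré inequality gives $b_Q\lesssim|Q|^{1/q}\langle D^2u\rangle_{q_0,B_Q}$, so Lemma 3 applies.

Otherwise choose $\tau_1\in(\tau_0,\tau)$ and let $0<t\le1$. Since $\kappa_{Q'}\le1/2$, Lemma 11 implies
$$(b_{Q'}-t)_+\le\kappa_{Q'}(b_Q-t)_++(Cg_Q-t/2)_+ .$$
Let $S_J$ be the $\ell^{\tau_1}$ norm of $(b_Q-t)_+$ over the finitely many cubes of level at most $J$. All $b_Q$ are bounded by a constant, so the first $k$ levels contribute at most a constant. Minkowski's inequality and (5) yield
$$S_J\le C+\tfrac12S_J+C\|(Cg-t/2)_+\|_{\ell^{\tau_1}}\le\tfrac12S_J+Ct^{1-\tau/\tau_1}.$$
Hence $\#\{Q:b_Q>2t\}\le t^{-\tau_1}\sup_JS_J^{\tau_1}\lesssim t^{-\tau}$. Larger thresholds are covered by $b_Q\lesssim1$. ∎

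We now turn the sparsity of $V(\nabla u)$ into an approximation of $u$.

**Proposition 13.** *For every $K\ge1$ there is a linear combination $u_K$ of at most $K$ hat functions supported in $\overline\Omega$ such that $\mathcal E(u_K,u)\lesssim K^{-\alpha}$.*

*Proof.* Let $P_ju=\sum_z\bar u_{j,z}\phi_{j,z}$, where $\bar u_{j,z}$ is the mean of $u$ over $B(z,2^{-j})$ and the sum runs over the hats supported in $\overline\Omega$. Then $P_ju\to u$ in $L^1(\Omega)$. Every hat is a non-negative combination of hats of the next level. Therefore
$$P_ju-P_{j-1}u=\sum_zc_{j,z}\phi_{j,z}$$
involves only hats supported in $\overline\Omega$. For the cube $Q$ associated with $\phi_{j,z}$ we claim
$$|c_{j,z}|\lesssim\ell\,\omega_Q,\qquad\omega_Q:=\langle\nabla u-\xi_Q\rangle_{1,B_Q}.$$

If no coarse hat that is non-zero at $z$ was omitted from $P_{j-1}$, then $c_{j,z}$ is a combination of local means that annihilates affine functions, and Poincaré's inequality applies. In case (R) the same argument always works, because the means at boundary nodes vanish.

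In the remaining situation $Q$ is a boundary cube in case (Z). Then $u$ vanishes on a fixed fraction of $B_Q$, so
$$|c_{j,z}|\lesssim\langle u\rangle_{1,B_Q}\lesssim\ell\langle\nabla u\rangle_{1,B_Q}\lesssim\ell\,\omega_Q.$$

For $0<t\le1$, let $\tilde u$ consist of $P_{j_0}u$ and all terms with $j>j_0$ and $b_Q>t$. By Proposition 12 it uses at most $Ct^{-\tau}$ hats. Moreover,
$$|\nabla u-\nabla\tilde u|\lesssim W:=\sum_{b_Q\le t}\omega_Q1_{B_Q}\quad\text{in }\Omega.$$
The estimates below show that $W$ is integrable, which justifies the termwise differentiation.

Split the cubes with $0<b_Q\le t$ into the classes $2^{-i-1}t<b_Q\le2^{-i}t$, $i\geq0$. Class $i$ has at most $C(2^{-i}t)^{-\tau}$ members. Apply Lemma 4 to each class and sum the geometric series. For functions $G_Q\ge0$ vanishing outside $B_Q$ we obtain
$$\begin{aligned}\langle G_Q\rangle_{t_1,B_Q}\lesssim o_Q^{2/p}\ \text{ with }t_1>p&\quad\Longrightarrow\quad\Big\|\sum_{b_Q\le t}G_Q\Big\|_p^p\lesssim t^{2-\tau},\\ \langle G_Q\rangle_{t_1,B_Q}\lesssim o_Q\ \text{ with }t_1>2&\quad\Longrightarrow\quad\Big\|\sum_{b_Q\le t}G_Q\Big\|_2^2\lesssim t^{2-\tau}.\end{aligned}\tag{10}$$

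Let $p\ge2$. By (3) and (4),
$$\omega_Q\lesssim o_Q^{2/p},\qquad\omega_Q|\xi_Q|^{(p-2)/2}\lesssim o_Q,\qquad\langle\nabla u\rangle_{r,B_Q}\lesssim|\xi_Q|+o_Q^{2/p}.$$
The first line of (10) applies to $\omega_Q1_{B_Q}$. The second applies to $\omega_Q|\nabla u|^{(p-2)/2}1_{B_Q}$ with $t_1=2r/(p-2)\in(2,\infty]$. Thus
$$\mathcal E(\tilde u,u)\lesssim\int_\Omega W^p+|\nabla u|^{p-2}W^2\lesssim t^{2-\tau}.$$

Let $p<2$. By (4), $\omega_Q\lesssim o_Q^{2/p}+o_Q|V(\xi_Q)|^{(2-p)/p}$. Hence, pointwise on $B_Q$,
$$\omega_Q\lesssim\Big[o_Q^{2/p}+o_Q|V(\nabla u)-V(\xi_Q)|^{(2-p)/p}\Big]+o_Q|\nabla u|^{(2-p)/2}.$$
The first line of (10) applies to the bracket with $t_1=2r/(2-p)>p$, and the second to $o_Q1_{B_Q}$. So $W\lesssim G+|\nabla u|^{(2-p)/2}G'$ with $\|G\|_p^p+\|G'\|_2^2\lesssim t^{2-\tau}$. Consequently
$$\mathcal E(\tilde u,u)\lesssim\int_\Omega\min\{W^p,|\nabla u|^{p-2}W^2\}\lesssim\int_\Omega G^p+(G')^2\lesssim t^{2-\tau}.$$

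For large $K$ choose $t\asymp K^{-1/\tau}$ and note that $(2-\tau)/\tau=\alpha$. For the remaining $K$ take $u_K=0$. ∎

## 5 The Boundary Penalty and Uniform Convergence

The consistency error of the penalty method is governed by the flux
$$\Phi(v)=\int_\Omega DL(\nabla u)\cdot\nabla v-fv\,dx,\qquad u=u^f.$$
It vanishes on $W^{1,p}_0(\Omega)$, so it is a bounded functional of the trace in $W^{1-1/p,p}(\partial\Omega)$. Sparsity improves this bound.

**Lemma 14 (Flux estimate).** *Let $s<p'$, $f\in\mathcal F_s$ and $\vartheta=p\beta/(1+\beta)$. Then every Lipschitz function $v$ satisfies*
$$|\Phi(v)|\lesssim\|v\|_B^\vartheta\,\|v\|_{W^{1,p}}^{1-\vartheta}.$$

*Proof.* Note that $0<\vartheta<p\beta<1$. Choose $\alpha$ with $\vartheta/(p-1)<\alpha<p'\beta$. This exponent is admissible in case (Z), and we use Section 4 in that case. Define $t$ by $p'/t=1+\vartheta/(p-1)$. Then $p/t'=1-\vartheta$ and $2t/p'>\tau$. By (5) and Proposition 12,
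$$\sum_Q\big(b_Q^{2/p'}+a_Q\big)^t\lesssim1. \tag{11}$$

Let $N_j$ be the set of nodes $z$ for which $\operatorname{supp}\phi_{j,z}$ meets $\partial\Omega$. Let $v_{j,z}$ be the mean of $v$ over $\partial\Omega\cap B(z,2\sqrt d\,2^{-j})$ and put $v_j=\sum_{z\in N_j}v_{j,z}\phi_{j,z}$.

On $\partial\Omega$ these hats form a partition of unity. Thus $v_j\to v$ uniformly on $\partial\Omega$ with bounded Lipschitz constants, and hence in $W^{1-1/p,p}(\partial\Omega)$. On $\partial\Omega$ we also have
$$v_j-v_{j-1}=\sum_{z\in N_j}\psi_Q,\qquad\psi_Q=\phi_{j,z}\sum_{z'\in N_{j-1}}(v_{j,z}-v_{j-1,z'})\phi_{j-1,z'},$$
where $Q$ is the boundary cube associated with $\phi_{j,z}$.

Let $y_Q$ be $\ell^{(d-p)/p}$ times the mean of $|v(x)-v(x')|$ over $x,x'\in\partial\Omega\cap B_Q$. Then
$$\|\psi_Q\|_\infty+\ell\|\nabla\psi_Q\|_\infty\lesssim\ell^{(p-d)/p}y_Q.$$
Using $r>p-1$ and (6), we get
$$|\Phi(\psi_Q)|\lesssim y_Q\big(e_Q^{p-1}+a_Q\big)\lesssim y_Q\big(b_Q^{2/p'}+a_Q\big).$$
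Since $(d-1)/p^\sharp=(d-p)/p$, Hölder's inequality gives $y_Q\lesssim\|v\|_B$. Jensen's inequality and summation over the levels give
$$\sum_Qy_Q^p\lesssim\int_{\partial\Omega}\int_{\partial\Omega}\frac{|v(x)-v(x')|^p}{|x-x'|^{d+p-2}}\lesssim\|v\|_{W^{1,p}}^p .$$
Therefore $\|y\|_{\ell^{t'}}\lesssim\|v\|_B^\vartheta\|v\|_{W^{1,p}}^{1-\vartheta}$. By (11), the same bound holds for $\sum_Q|\Phi(\psi_Q)|$. The remaining term satisfies $|\Phi(v_{j_0})|\lesssim\|v\|_B$, and $\|v\|_B\lesssim\|v\|_{W^{1,p}}$. ∎

*Proof of Theorem 7.* Write $u=u^f$. The function $u_K$ of Proposition 13 vanishes on $\partial\Omega$. By (3), $F^f_\lambda(u_K)-F^f(u)\lesssim K^{-\alpha}$. Theorem 2 now gives, for every $\lambda$,
$$\inf_{A_{n,m}}F^f_\lambda\le F^f(u)+C(n^2m)^{-\alpha}.$$

Let $v$ be a $\delta$-quasi-minimizer. Comparison with the zero network gives $F^f_\lambda(v)\le1$, so $\|v\|_{W^{1,p}}\lesssim1$ by Friedrichs' inequality. By (3), $\Phi(u)=0$ and Lemma 14,
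$$F^f_\lambda(v)-F^f(u)\ge c\,\mathcal E(v,u)-C\|v\|_B^\vartheta+\lambda\|v\|_B^p .$$
Since $\vartheta/(p-\vartheta)=\beta$, Young's inequality gives $C\|v\|_B^\vartheta\le\frac\lambda2\|v\|_B^p+C'\lambda^{-\beta}$. Hence
$$\mathcal E(v,u)+\lambda\|v\|_B^p\lesssim(n^2m)^{-\alpha}+\lambda^{-\beta}+\delta .$$
The bound in $W^{1,p}$ follows from Section 2.2 and Friedrichs' inequality. ∎

## 6 Lower Bounds

Let $\psi(x)=(1-|x|^k)_+^k$, where $k\ge3$ and $(k-1)(p-1)\ge1$. Then $|\nabla\psi|^{p-2}|D^2\psi|$ is bounded on $\{\nabla\psi\ne0\}$. For $B(z,\rho)\subset\Omega$ and $\epsilon>0$, consider the *bubble*
$$u=\epsilon^{1/p}\rho^{1-d/p}\psi\Big(\frac{\cdot-z}\rho\Big).$$
The field $DL(\nabla u)$ is Lipschitz, and $u=u^f$ for a right-hand side with
$$|f|\lesssim\epsilon^{1/p'}\rho^{-d/q}1_{B(z,\rho)}. \tag{12}$$
By scaling, every affine function $v$ satisfies
$$\int_{B(z,\rho)}|V(\nabla u)-V(\nabla v)|^2\gtrsim\epsilon,\qquad\int_{B(z,\rho)}|\nabla u-\nabla v|^p\gtrsim\epsilon. \tag{13}$$

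*Proof of Theorem 8.* (1) We count dimensions, in the spirit of Sontag (1997). Let $P\lesssim n^2m$ be the number of parameters, let $v_\theta$ be the network with parameters $\theta\in\mathbb R^P$, and put $K=2P$. Call $x$ a *kink* of $v_\theta$ if $v_\theta$ is not affine near $x$. By the Tarski–Seidenberg theorem, the set of pairs $(\theta,x)$ with this property is semialgebraic. Its fibers over $\theta$ have dimension at most $d-1$.

Consider the tuples $(\theta,z_1,\dots,z_K)$ for which at least $P+1$ of the $z_i$ are kinks of $v_\theta$. They form a semialgebraic set of dimension at most $P+Kd-(P+1)<Kd$. Projection and closure do not increase the dimension (van den Dries, 1998, Chapter 4). The projection to $\mathbb R^{Kd}$ is therefore nowhere dense.

Choose disjoint balls $B(z_i,\rho)\subset\Omega$ whose product avoids this projection. Every network has kinks in at most $P$ of these balls, so it is affine on at least $P$ of them.

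Let $u$ be the sum of the bubbles with centers $z_i$, radii $\rho_i=2^{-i}\rho$ and a common $\epsilon$. The distribution function of $\sum_i\rho_i^{-d/q}1_{B(z_i,\rho_i)}$ at height $y$ is at most $C\min\{\rho^d,y^{-q}\}$, and it vanishes for $y\geq\rho_K^{-d/q}$. By (12), $u=u^f$ with $\|f\|_{q,s}\lesssim\epsilon^{1/p'}K^{1/s}$.

Thus $f\in\mathcal F_s$ for $\epsilon=cK^{-p'/s}$. By (13), both errors are at least $cP\epsilon\gtrsim(n^2m)^{1-p'/s}$.

(2) We use the VC-dimension argument familiar from approximation theory; see Siegel (2023). Fix a bubble $u_0$ and a closed cube on which $u_0$ is smooth with non-vanishing gradient. Divide this cube into $K$ cubes $z_i+[0,\ell]^d$, and fix $0\ne\chi\in C_c^\infty((0,1)^d)$. For $\omega\in\{\pm1\}^K$ put
$$u_\omega=\epsilon u_0+\epsilon\ell^2\sum_i\omega_i\chi\Big(\frac{\cdot-z_i}\ell\Big).$$
For a fixed small $\epsilon$ and all small $\ell$, the corresponding right-hand sides satisfy $\|f_\omega\|_\infty\le1$.

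Let $0<\eta\le1$ and suppose that for every $\omega$ there is $v_\omega\in A_{n,m}$ with $\mathcal E(v_\omega,u_\omega)\le\eta^2\ell^2$. By (4), $w_\omega=v_\omega-u_\omega$ satisfies $\|\nabla w_\omega\|_1\lesssim\eta\ell$. Poincaré's inequality gives
$$\frac1K\sum_i\int_{[0,1]^{2d}}|w_\omega(z_i+\ell y)-w_\omega(z_i+\ell y')|\,dy\,dy'\lesssim\eta\ell^2 .$$
Average over $\omega$ and restrict to the pairs with $\chi(y)-\chi(y')\ge c$. We find one pair $(y,y')$ such that
$$(v_\omega-\epsilon u_0)(z_i+\ell y)-(v_\omega-\epsilon u_0)(z_i+\ell y')$$
has sign $\omega_i$ for all but a fraction $C\eta$ of the pairs $(\omega,i)$. At least half of the $\omega$ are then reproduced with at most $2C\eta K$ errors. For a fixed small $\eta$ and large $K$, counting Hamming balls shows that at least $2^{K/2}$ different sign vectors occur.

The functions $(x,x',t)\mapsto v(x)-v(x')-t$ with $v\in A_{n,m}$ are ReLU networks of width $2n+2$ and depth $m$. By Bartlett et al. (2019), their VC-dimension is at most $Cn^2m^2\log(nm)$. Sauer's lemma forces $K\lesssim n^2m^2\log(nm)$.

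If $K$ is a larger multiple of this quantity, some $u_\omega$ therefore has error at least $\eta^2\ell^2\asymp K^{-2/d}$ for every network. ∎

*Proof of Theorem 9.* (1) Fix $\epsilon$ so small that (12) implies $f\in\mathcal F_q$, and let $u_\rho$ be the bubble of radius $\rho$ at a fixed point $z$. The number $c_0=\|\nabla u_\rho\|_p$ does not depend on $\rho$. Suppose $v_\rho\in S$ and $\|v_\rho-u_\rho\|_{W^{1,p}}\le c_0/2$ for all small $\rho$. Then $(v_\rho)$ is bounded and $\|\nabla v_\rho\|_{L^p(B(z,\rho))}\ge c_0/2$. This contradicts equi-integrability.

(2) Fix $x_0\in\partial\Omega$ and, for small $\rho,\epsilon,\eta$, put
$$U=\{x\in\Omega\cap B(x_0,\rho):\operatorname{dist}(x,\partial\Omega)<\epsilon\rho\},\qquad f=\eta\,\rho^{(d-p)/p}|U|^{-1}1_U .$$
Then $|U|\asymp\epsilon\rho^d$ and $\|f\|_q\asymp\eta\epsilon^{-1/p^*}$. Hardy's inequality gives $\int fw\lesssim\eta\epsilon^{1/p'}\|\nabla w\|_p$ for $w\in W^{1,p}_0(\Omega)$. Hence $F^f(u^f)\ge-C\epsilon\eta^{p'}$.

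On the other hand,
$$w(x)=c_1\eta^{1/(p-1)}\rho^{(p-d)/p}\min\{1,(2-|x-x_0|_\infty/\rho)_+\}$$
is a network whose size depends only on $d$. For small $c_1$ it satisfies $F^f(w)\le-c_2\eta^{p'}$, with $c_2>0$ independent of $\rho,\epsilon,\eta$. Since $t<p^\sharp$, its $L^t(\partial\Omega)$ norm tends to zero with $\rho$.

Fix $\epsilon$ with $C\epsilon\le c_2/4$, and then $\eta$ such that $f\in\mathcal F_q$. Given $\lambda$, choose $\rho$ so that the penalty of $w$ is at most $c_3:=c_2\eta^{p'}/4$. Every $c_3$-quasi-minimizer $v$ then satisfies $F^f(v)\le F^f(u^f)-c_3$. The functionals $F^f$, $f\in\mathcal F_q$, are uniformly Lipschitz on bounded subsets of $W^{1,p}(\Omega)$, so $\|v-u^f\|_{W^{1,p}}\gtrsim1$. ∎

## 7 Examples

### 7.1 The $p$-Laplacian

For $p\ge2$ we have $\alpha_*=p'/s-1$. Theorems 7 and 8 therefore match whenever $\alpha_*$ is admissible.

**Corollary 15 (Exact order).** *Assume Setting 5 with $2\le p<d$ and $q\le s<p'$. Suppose that either $\Omega=(0,1)^d$ and $L(\xi)=|\xi|^p/p$, or $s>p'(d-1)/d$. Let $n\ge n_0$, $m\ge m_0$, $\lambda\ge(n^2m)^{\alpha_*/\beta}$ and $0<\delta\le(n^2m)^{-\alpha_*}$. Then*
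$$\sup\big\{\|v-u^f\|_{W^{1,p}}^p:\ f\in\mathcal F_s,\ v\text{ a }\delta\text{-quasi-minimizer}\big\}\asymp(n^2m)^{1-p'/s}.$$

For the $p$-Laplacian on the cube and the unit ball of $L^q$, the error itself has the order $(n^2m)^{-1/(d(p-1))}$. For instance, let $d=3$ and $p=2$. The penalty $\lambda\|v\|_{L^4(\partial\Omega)}^2$ gives a worst-case $H^1$ error of order $(n^2m)^{-1/3}$ on the unit ball of $L^{6/5}$. With the penalty $\lambda\|v\|_{L^2(\partial\Omega)}^2$, this error stays bounded away from zero.

For the $p$-Laplacian on the cube with $p<2$, $s=q$ and a fixed depth $m\geq m_0$, the exponent is still determined. For large $\lambda$ and small $\delta$, the worst-case value of $\mathcal E$ lies between $c_m(n^2\log n)^{-2/d}$ and $C_\epsilon n^{-4/d+\epsilon}$ for every $\epsilon>0$.

### 7.2 A Phase Field Model

Critical right-hand sides also accommodate lower-order terms of critical growth. Fix $\varepsilon>0$ and $d\in\{3,4\}$. Consider the non-convex energy studied by Dondl, Müller and Zeinhofer (2021),
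$$G^f(v)=\int_\Omega\frac\varepsilon2|\nabla v|^2+\frac1{4\varepsilon}v^2(1-v)^2-fv\,dx .$$

**Corollary 16.** *Let $B$, $\beta$ and an admissible $\alpha$ be as in Setting 5 for $p=2$, $s=q$ and $L(\xi)=|\xi|^2/2$. For $n\ge n_0$, $m\ge m_0$ and $\lambda\ge1$,*
$$\sup_{f\in\mathcal F_q}\Big|\inf_{v\in A_{n,m}}\big(G^f(v)+\lambda\|v\|_B^2\big)-\min_{H^1_0(\Omega)}G^f\Big|\le C_\varepsilon\big((n^2m)^{-\alpha}+\lambda^{-\beta}\big).$$

*Proof.* Constants may depend on $\varepsilon$. A minimizer $u$ exists by the direct method and is uniformly bounded in $H^1_0(\Omega)$. Since $3q\le2^*$, it solves a Poisson equation whose right-hand side is uniformly bounded in $L^q$. By linearity, Proposition 13 gives $\|u_K-u\|_{H^1}^2\lesssim K^{-\alpha}$.

The first variation of $G^f$ at $u$ vanishes on $H^1_0(\Omega)$, and its second derivative is bounded on bounded subsets of $H^1(\Omega)$. Hence $G^f(u_K)-G^f(u)\lesssim K^{-\alpha}$, and Theorem 2 gives the upper bound.

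For the lower bound it suffices to consider networks $v$ with non-positive penalized energy. These are uniformly bounded in $H^1(\Omega)$. Let $\tilde v$ be the harmonic extension of the trace of $v$. For the Poisson problem with right-hand side $g\in\mathcal F_q$ we have $\Phi(v)=\Phi(\tilde v)=-\int g\tilde v$. Lemma 14 and duality give $\|\tilde v\|_{2^*}\lesssim\|v\|_B^\vartheta$.

Since $\|\nabla(v-\tilde v)\|_2\le\|\nabla v\|_2$ and $4\le2^*$,
$$\min_{H^1_0}G^f\le G^f(v-\tilde v)\le G^f(v)+C\|v\|_B^\vartheta\le G^f(v)+\lambda\|v\|_B^2+C\lambda^{-\beta}.\qquad∎$$

## Appendix: Realizing sums of hat functions

We use the following consequence of Daubechies et al. (2022, Theorem 3.1):

> **(S)** A continuous piecewise linear function with at most $K$ breakpoints on a compact interval, $K\geq1$, is realized there by two hidden ReLU layers of width $C\sqrt K$.

We reduce the evaluation of a sum of hats to a bounded number of such functions, using the ordering of Morton (1966). Discontinuities are removed with shifted copies, an idea related to Lu et al. (2021).

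*Proof of Theorem 2.* Let $v$ be a combination of $K$ hats. We first approximate $v$ with width $C\sqrt K$ and a depth $m_0$ depending only on $d$.

*Step 1: a local formula.* A hat of level $j$ vanishes outside $2^d$ half-open dyadic cubes of level $j$. Enumerate all these cubes, together with $[0,1)^d$, as $R_1,\dots,R_N$, where $N\le2^dK+1$. For $x\in[0,1)^d$, let $\iota(x)$ be the index of the smallest one containing $x$.

Hats of a level finer than that of $R_{\iota(x)}$ vanish at $x$. The sum of the others is affine on each Kuhn simplex of $R_{\iota(x)}$. Hence $v(x)=g_{\iota(x)}(x)$ with
$$g_k(x)=\sum_{I\subseteq\{1,\dots,d\}}c_{k,I}\min_{i\in I}(x_i-z_{k,i}).$$
Here $z_k$ is the lower corner of $R_k$ and the empty minimum is $1$. Indeed, the $2^d$ minima are affine on the Kuhn simplices of $R_k$ and linearly independent on its vertices.

*Step 2: evaluation by univariate functions.* Let $T\subset[0,1)$ consist of all coordinates smaller than $1$ of vertices of the $R_k$. For $t\ge0$, let $\lfloor t\rfloor_T$ be the largest element of $T$ not exceeding $t$. Applied coordinatewise, this rounding satisfies $\iota(x)=\iota(\lfloor x\rfloor_T)$. We use this identity to define $\iota$ on $[0,\infty)^d$.

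For a finite binary expansion $t=\sum_jt_j2^{-j}$ put $\mu(t)=\sum_jt_j2^{-dj}$, and define
$$\zeta(x)=\sum_{i=1}^d2^{i-1}\mu(\lfloor x_i\rfloor_T).$$
The point $\lfloor x\rfloor_T$ lies in a given dyadic cube exactly when $\zeta(x)$ has prescribed leading digits in base $2^d$, that is, when it lies in a certain interval. So $\iota$ is a step function of $\zeta$ with at most $2N$ jumps. As $\zeta$ takes finitely many values, this step function can be replaced by a continuous piecewise linear one with $O(K)$ breakpoints.

Each $z_{\iota,i}$ is a piecewise linear function of $\iota$ with $O(K)$ breakpoints. A network of fixed size then computes the numbers $y_I=\min_{i\in I}(x_i-z_{\iota,i})\in[-1,1]$. Finally,
$$c_{\iota,I}\,y_I=G_I(3\iota+y_I),$$
where $G_I(t)=c_{k,I}(t-3k)$ on $[3k-1,3k+1]$ and $G_I$ is linear in between.

By (S), all these operations need width $C\sqrt K$ and bounded depth. The only exception is the discontinuous function $t\mapsto\mu(\lfloor t\rfloor_T)$, which has $O(K)$ jumps.

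*Step 3: removing the jumps.* Let $\Lambda>0$ be a common Lipschitz constant of $v$ and all $g_k$. For small $\eta>0$ and $a=0,\dots,d$ put
$$v_a(x)=g_{\iota(x+a\eta\mathbf 1)}(x),\qquad\delta_a(x)=\min_i\operatorname{dist}(x_i+a\eta,T),$$
where $\mathbf 1=(1,\dots,1)$. The function $g_k$ used in $v_a(x)$ agrees with $v$ at a point within distance $C\eta$ of $x$. Hence $|v_a-v|\le\epsilon:=C\Lambda\eta$ on $[0,1]^d$.

For small $\eta$, each coordinate of $x$ is closer than $\eta/2$ to at most one of the $d+1$ sets $T-a\eta$. So for every $x$ there is an $a$ with $\delta_a(x)\ge\eta/2$.

Replace the jumps by steep ramps. This gives networks $\tilde v_a$ that agree with $v_a$ where $\delta_a\ge\eta/8$. Put $H=3\epsilon+\max_a\|\tilde v_a-v\|_{L^\infty([0,1]^d)}$. Let $\pi$ be the continuous function with
$$\pi=H\ \text{ on }(-\infty,\eta/8],\qquad\pi(\eta/4)=3\epsilon,\qquad\pi=0\ \text{ on }[\eta/2,\infty),$$
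which is linear in between. Define
$$v^\eta=\max_{0\le a\le d}\big(\tilde v_a-\pi(\delta_a)\big).$$
By (S), $v^\eta$ is a network of width $C\sqrt K$ and depth $m_0$, independently of $\eta$.

We have $|v^\eta-v|\le\epsilon$. An index with $\delta_a\le\eta/4$ contributes at most $v-2\epsilon$, so it never attains the maximum. Where $\delta_a>\eta/4$, the function $\tilde v_a$ locally equals some $g_k$, and $\pi(\delta_a)$ has slope at most $12\epsilon/\eta$. Thus $|\nabla v^\eta|\le C\Lambda$ almost everywhere.

Moreover, $v^\eta=v$ wherever all coordinates have distance at least $(d+1)\eta$ from $T$. Therefore $v^\eta\to v$ uniformly and in $W^{1,p}$ as $\eta\to0$.

*Step 4: using the depth.* Split a combination of at most $cn^2m$ hats into $\lfloor m/m_0\rfloor$ groups of at most $c'n^2$ hats. Place the networks for the groups one after another, and use $2d+2$ further neurons per layer to carry the input and the partial sum. For small $c,c'$ and large $n_0$, the resulting networks lie in $A_{n,m}$. ∎
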